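\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{ass}[equation]{Assumption}
\newtheorem{alg}[equation]{Algorithm}
\renewcommand{\labelenumi}{\normalfont(\arabic{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cK}{\mathcal K}

\title{A nonsmooth mountain pass algorithm\\ and its optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for the mountain pass problem of an arbitrary
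$L$-Lipschitz function on a separable Hilbert space. It finds, at or above the
level of the barrier up to an error $\ep L/4$, a point whose set-valued
gradient on a ball of radius $\ep$ contains an element of norm at most $\eta$.
If $\Delta$ is the height of the initial path, the expected number of function
and gradient evaluations is $O(\Delta^2L^2\ep^{-2}\eta^{-4})$, apart from a
logarithmic initial search. This bound does not depend on the dimension. We
prove that no randomized algorithm has a better dimension-free bound when
$\Delta\eta/L^2\le\ep\le\Delta/(CL)$. For $\ep=\eta$ a nonsmooth mountain pass
thus costs $\Theta(\eta^{-6})$ evaluations, while descent costs
$O(\eta^{-4})$.
\end{abstract}

\section{Introduction}

In many variational problems the minimizer is a trivial solution and the
solution of interest is a saddle point. The basic existence result is the
mountain pass theorem of Ambrosetti \& Rabinowitz \cite{AR}, which Chang
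\cite{Chang} extended to Lipschitz functionals. If two low points are separated
by a barrier on which $f\ge\beta$, then, under a compactness condition, $f$ has
a critical point with value at least $\beta$. We ask how to compute such a
point for a nonsmooth $f$, and at what cost.

For smooth functions there are path deformation methods (cf.\ Choi \& McKenna
\cite{CM}, Mor\'e \& Munson \cite{MM}), local minimax methods (cf.\ Li \& Zhou
\cite{LZ}), and the method of Barutello \& Terracini \cite{BT}, which bisects
between basins of attraction of the gradient flow. For nonsmooth functions Yao
\& Zhou \cite{YZ} give a local minimax characterization, and Lewis \& Pang
\cite{LP} give a level set method whose convergence theory requires global
solutions of subproblems. To our knowledge no bound on the number of
evaluations is known in the nonsmooth case.

Much more is known about descent. Following Goldstein \cite{Gol}, Mankau \&
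Schuricht \cite{MS} build an inner approximation of the gradient of $f$ on a
ball of radius $\ep$ until it yields either a step of sufficient descent or an
element of norm at most $\eta$. Let $L$ be the Lipschitz constant and $\Delta$
the available decrease of $f$, and put
\begin{equation}\label{Mk}
 M:=\frac{\Delta}{\ep\eta}\,,\qquad \kappa:=\frac L\eta\,.
\end{equation}
Randomized schemes of this type need $O(M)$ steps with $O(\kappa^2)$
evaluations each (cf.\ Zhang et al.\ \cite{Zhang}, Davis et al.\ \cite{Davis}).
A matching lower bound for zero-respecting methods is due to Kornowski
\cite{K1}. Deterministic methods need a number of evaluations that is
exponential in the dimension (cf.\ Kornowski \cite{K2}, Ding \& Yuan
\cite{DY}).

In one experiment of \cite{MS}, a symmetry of the data makes the descent
algorithm follow a ridge into a saddle point. We show that gradients on sets
allow one to follow a ridge without any symmetry, and that the resulting method
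is optimal:
\begin{center}
\emph{the nonsmooth mountain pass problem costs $\Theta(M^2\kappa^2)$
evaluations.}
\end{center}
The upper bound (Theorem~\ref{T-up}) holds for all Lipschitz functions. The
lower bound (Theorem~\ref{T-low}) holds for all randomized algorithms in the
range $C\kappa\le M\le\kappa^2$. For fixed $\Delta=L=1$ this range contains the
case $\ep=\eta\to0$.

As in \cite{BT} we keep two nearby points whose descents end differently. For a
Lipschitz function, however, the descent depends discontinuously on its starting
point, so a finer bisection does not keep the two descents together. Repeating
the bisection for each of the $M\kappa^2$ gradients along a descent would cost
$(M\kappa^2)^2$ evaluations. We use instead that the gradient on a ball
provides one direction of descent for \emph{all} points of the ball. This
reconnects the two descents at a lower level by a chain of six points, as in the
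proof of Newman's diamond lemma \cite{New}. Only $O(M)$ such rounds are needed.
For the lower bound we construct a smooth function with a repeatedly forking
ridge, and we hide each of its coordinates behind a median of $\kappa^2$ new
ones, up to a constant factor.

Section~\ref{S2} collects what we need about gradients on sets. The algorithm
and its properties are stated in Section~\ref{S31} and proved in
Section~\ref{S32}. Section~\ref{S4} treats the worst-case problem.

\medskip\noindent
{\it Notation:} $X$ is a separable Hilbert space, identified with its dual.
$B_r(x)$ is the open ball, $[x,y]$ the closed segment, and $\partial f(x)$
Clarke's generalized gradient \cite{Cl}. We write $u_+=\max\{u,0\}$, and
$\cl_r(u)$ for the point of $[-r,r]$ nearest to $u\in\R$. The metric projection
onto $\overline{B_r(0)}$ is $P_r$.

\section{Gradient on sets}\label{S2}

Let $f:X\to\R$ be Lipschitz continuous of rank $L$. As in \cite{Gol,MS} we set
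\[
 \partial^\ep\! f(x):=\overline{\operatorname{conv}}
 \bigcup_{\|y-x\|\le\ep}\partial f(y)\,.
\]
Its elements have norm at most $L$. We call $x$ \emph{$(\ep,\eta)$-critical} if
$\partial^\ep\! f(x)$ contains an element of norm at most $\eta$. We use three
known facts.
\begin{enumerate}
\item[(G1)] If $0\notin\partial f(x)$, then $0\notin\partial^r\! f(x)$ for some
$r>0$ (cf.\ \cite[Section 2]{MS}).
\item[(G2)] Let $X=\R^n$ and $\|d\|=1$. If $\sk{\nabla f(x')}d\ge c$ for almost
all $x'\in B_{2\ep}(x)$, then $\sk ad\ge c$ for all $a\in\partial^\ep\! f(x)$
(by \cite[Theorem 2.5.1]{Cl}).
\item[(G3)] $f$ is G\^ateaux differentiable almost everywhere with respect to
every nondegenerate Gaussian measure on $X$ (cf.\ Phelps \cite{Ph}). A G\^ateaux
derivative belongs to $\partial f$ (cf.\ \cite[Proposition 2.2.2]{Cl}).
\end{enumerate}

\begin{lem}\label{L-sample}
Let $p\in X$, $\|h\|=1$ and $\sigma,r>0$. Let $\theta$ be uniform on $[0,1]$,
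and let $\zeta$ be an independent nondegenerate Gaussian vector conditioned on
$\|\zeta\|\le r$. Then the G\^ateaux derivative $b$ of $f$ at
$p+\zeta-\theta\sigma h$ exists almost surely, and
\[
 \sigma\,\E\sk bh\le f(p)-f(p-\sigma h)+2Lr\,.
\]
\end{lem}
\begin{proof}
By (G3) and Fubini's theorem, for almost every $\zeta$ the derivative exists for
almost every $\theta$. Integration in $\theta$ gives
$\sigma\,\E\sk bh=\E\big(f(p+\zeta)-f(p+\zeta-\sigma h)\big)$.
\end{proof}

\section{Mountain pass algorithm}

An \emph{evaluation} at $x$ returns $f(x)$ and one element of $\partial f(x)$.
Except in Corollary~\ref{C-det}, this element is the G\^ateaux derivative
whenever that exists.

\begin{ass}[mountain pass geometry]\label{A}
The function $f:X\to\R$ is Lipschitz continuous of rank $L$, and $\ep>0$,
$0<\eta\le L$. There are an open set $\Omega$, points $e_0\in\Omega$ and
$e_1\notin\Omega$, and numbers $\alpha,\beta,\Delta$ such that
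\[
 f(e_0),f(e_1)\le\alpha<\beta-\tfrac14\ep L\,,\qquad
 f\ge\beta\ \text{ on }\partial\Omega\,,\qquad
 f\le\alpha+\Delta\ \text{ on }[e_0,e_1]\,.
\]
The points and numbers are given, and membership in $\Omega$ can be tested.
\end{ass}

In the classical situation $\Omega$ is a ball around $e_0$. Since $[e_0,e_1]$
meets $\partial\Omega$, we have $\Delta>\ep L/4$. Hence the numbers in
\eqref{Mk} satisfy $M>\kappa/4\ge1/4$. Throughout this section $\sigma:=\ep/4$.

\subsection{Algorithm}\label{S31}

We start with a subalgorithm that looks for a direction of descent common to
several points. It is the inner approximation of \cite{MS} with two changes. The
descent condition is imposed at each point of a finite set, and new gradients
are sampled at random as in \cite{Zhang,Davis}.

\begin{alg}[common descent direction]\label{A-in}
Let a center $c\in X$ and a set $P\subset\overline{B_{2\sigma}(c)}$ of at most
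four points be given.
\begin{enumerate}
\item Take $a_0\in\partial f(c)$ and set $j=0$.
\item If $\|a_j\|\le\eta$, stop with a \emph{null step}.
\item Set $h_j:=a_j/\|a_j\|$. Stop and return $h_j$ if
\begin{equation}\label{armijo}
 f(p-\sigma h_j)-f(p)\le-\tfrac14\sigma\|a_j\|\qquad\text{for all }p\in P\,.
\end{equation}
\item Otherwise take $p\in P$ violating \eqref{armijo}. Draw $b_j$ as in
Lemma~\ref{L-sample} with $h=h_j$ and $r=\sigma\eta/(8L)$.
\item Let $a_{j+1}$ be the norm-minimal element of $[a_j,b_j]$. Increase $j$ by
one and go to Step~2.
\end{enumerate}
\end{alg}

\begin{prop}[properties of Algorithm~\ref{A-in}]\label{P-in}
The expected number of passes through Step~5 is at most $32\kappa^2$. After a
null step, $c$ is $(\ep,\eta)$-critical. A returned direction $h$ satisfies
$f(p-\sigma h)\le f(p)-\sigma\eta/4$ for all $p\in P$.
\end{prop}

We call $x$ \emph{low} if $f(x)<\beta-\sigma L$. A \emph{run} from $x$ is a
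sequence $x_0=x,x_1,\dots$ computed as follows. If $x_k$ is low, the run ends.
Otherwise Algorithm~\ref{A-in} is called with $c=x_k$ and $P=\{x_k\}$. A null
step ends the run, and a direction $h$ gives $x_{k+1}:=x_k-\sigma h$. A run is
\emph{inner} if its last point is low and lies in $\Omega$. Runs are stored, so
no run is ever assumed to be reproducible.

\begin{alg}[Main Algorithm]\label{A-main}\mbox{}
\begin{enumerate}
\item The run from $e_0$ is inner and the run from $e_1$ is not. Bisect
$[e_0,e_1]$, starting a run at each midpoint, until there are points $x,y$ with
\begin{equation}\label{pair}
 \|x-y\|\le\sigma\,,\qquad\text{the run from $x$ is inner, the run from $y$ is
 not.}
\end{equation}
\item If the run from $y$ ends at $y$ with a null step, stop and return $y$.
\item Let $x^+$ be the second point of the run from $x$, or $x^+:=x$ if $x$ is
low. Define $y^+$ in the same way. Let $c\in\{x,y\}$ have the larger value of
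$f$. Call Algorithm~\ref{A-in} with center $c$ and $P=\{x^+,x,y,y^+\}$. After a
null step, stop and return $c$.
\item Otherwise use the returned direction $h$ to form the chain
\begin{equation}\label{chain}
 x^+,\quad x^+-\sigma h,\quad x-\sigma h,\quad y-\sigma h,\quad
 y^+-\sigma h,\quad y^+.
\end{equation}
Start new runs at the four middle points. The points $x^+$ and $y^+$ keep the
remaining parts of the old runs.
\item Replace $x,y$ by two consecutive points of \eqref{chain} that satisfy
\eqref{pair}, and go to Step~2.
\end{enumerate}
\end{alg}

\begin{theo}[upper bound]\label{T-up}
Under Assumption~\ref{A}, Algorithm~\ref{A-main} almost surely returns an
$(\ep,\eta)$-critical point $\bar x$ with
\[
 \beta-\tfrac14\ep L\le f(\bar x)\le\alpha+\Delta\,.
\]
An inner run starts within distance $\ep/4$ of $\bar x$. The expected number of
evaluations is
\[
 O\Big(M\kappa^2\Big(M+\log\big(2+\|e_1-e_0\|/\ep\big)\Big)\Big)
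\]
with an absolute constant.
\end{theo}

The inner run shows that $\bar x$ lies, at the resolution $\ep$, on the rim of
the valley in $\Omega$. We do not claim that $f(\bar x)$ is close to the minimax
value over all paths. In the limit one obtains critical points in the sense of
Clarke.

\begin{cor}[accumulation points]\label{C-acc}
Let $\bar x_k$ be returned for tolerances $\ep_k,\eta_k\to0$. Then every
accumulation point $x$ of $(\bar x_k)$ satisfies $0\in\partial f(x)$ and
$\beta\le f(x)\le\alpha+\Delta$.
\end{cor}

Randomness enters only in Step~4 of Algorithm~\ref{A-in}. For differences of
convex functions it can be removed, which is related to the results of Kong \&
Lewis \cite{KL} on descent.

\begin{cor}[deterministic version]\label{C-det}
In addition to Assumption~\ref{A}, let $f=g_1-g_2$ with convex functions $g_i$ of
rank $L$. Let an evaluation return an arbitrary element of $\partial f(x)$. Then
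Theorem~\ref{T-up} holds for a deterministic algorithm, with $\kappa^3$ in place
of $\kappa^2$.
\end{cor}

\subsection{Proofs}\label{S32}

\begin{proof}[Proof of Proposition~\ref{P-in}]
All gradients are taken within distance $3\sigma+r<\ep$ of $c$. Hence
$a_j\in\partial^\ep\! f(c)$, and the last two assertions follow from Steps 2
and~3.

In Step 4 we have $f(p)-f(p-\sigma h_j)<\sigma\|a_j\|/4$ and $\eta<\|a_j\|$.
Thus, conditionally on the past, Lemma~\ref{L-sample} gives
\begin{equation}\label{cut}
 \E\sk{a_j}{b_j}\le\tfrac12\|a_j\|^2 .
\end{equation}
Put $u=\|a_j\|^2$ and compare $a_{j+1}$ with $a_j+\vartheta(b_j-a_j)$ for
$\vartheta=u/(8L^2)$. This yields
\[
 \E\|a_{j+1}\|^2\le u-\vartheta u+4\vartheta^2L^2=u-\frac{u^2}{16L^2}\,.
\]
Let $\psi(u)=-1/u$ for $u\ge\eta^2$, continued by its tangent on $[0,\eta^2]$.
This function is increasing and concave with values in $[-2/\eta^2,0]$. By
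Jensen's inequality,
\[
 \E\,\psi\big(\|a_{j+1}\|^2\big)\le\psi(u)-\psi'(u)\frac{u^2}{16L^2}
 =\psi(u)-\frac1{16L^2}\,.
\]
Summation over the passes gives the bound $32L^2/\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-up}]
Let $x,y$ satisfy \eqref{pair}. They cannot both be low. Otherwise
$x\in\Omega$, $y\notin\Omega$ and $f<\beta$ on $[x,y]$, although this segment
meets $\partial\Omega$. So the center $c$ in Step~3 is not low.

If $x$ is not low, its run has a second point because it is inner. The same
holds for $y$ once Step~2 has been passed. Thus Step~3 is well defined, and
$P\subset\overline{B_{2\sigma}(c)}$. Consecutive points of \eqref{chain} have
distance at most $\sigma$. The run from the first point is inner and the run
from the last is not. Therefore Step~5 is possible.

All points of $P$ have value at most $f(c)$. By Proposition~\ref{P-in} the four
middle points of \eqref{chain} have value at most $f(c)-\sigma\eta/4$. Each of
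$x^+,y^+$ satisfies the same bound or is low. The higher point of the new pair
is not low, so $f(c)$ decreases by at least $\sigma\eta/4$ in each round. It
starts below $\alpha+\Delta$ and stays above $\beta-\sigma L>\alpha$. Hence there
are at most $1+4\Delta/(\sigma\eta)=1+16M$ rounds. For the same reason a run
calls Algorithm~\ref{A-in} at most $1+16M$ times.

Step~1 uses $O(\log(2+\|e_1-e_0\|/\ep))$ runs. Each round uses four runs and one
further call. Conditionally on the past, each call needs $O(\kappa^2)$
evaluations in expectation. This gives the asserted bound.

The returned point was the center of a null step, so it is $(\ep,\eta)$-critical
and not low. It belongs to the current pair. Hence its value is at most
$\alpha+\Delta$, and its distance from the start $x$ of an inner run is at most
$\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C-acc}]
The bounds on $f(x)$ follow by continuity. For each $r>0$ we have
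$\partial^{\ep_k}\! f(\bar x_k)\subset\partial^r\! f(x)$ for infinitely many $k$.
Thus the closed set $\partial^r\! f(x)$ contains $0$, and (G1) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C-det}]
Divide $[p,p-\sigma h_j]$ into $n=\lceil16\kappa\rceil$ equal parts, and let
$b_j$ be the mean of the gradients returned at their midpoints. We have
$\partial f\subset\partial g_1-\partial g_2$, and the slopes of $g_i$ along the
segment are monotone with values in $[-L,L]$. Hence $\sk{b_j}{h_j}$ differs from
$(f(p)-f(p-\sigma h_j))/\sigma$ by at most $4L/n\le\eta/4$. So \eqref{cut} holds
without expectation, at the price of $n$ evaluations per pass.
\end{proof}

\section{A worst-case benchmark problem}\label{S4}

We now allow an evaluation at $x$ to return the whole germ of $f$ at $x$. This
includes $f(x)$ and all of $\partial f(x)$.

\begin{theo}[lower bound]\label{T-low}
There is an absolute constant $C$ with the following property. Let
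$L,\Delta,\ep,\eta>0$ satisfy $C\kappa\le M\le\kappa^2$. Then there are a
dimension $n$, a half-space $\Omega\subset\R^n$, levels $\alpha,\beta$ with
$\beta-\alpha\ge\Delta/C$, and a random triple $(f,e_0,e_1)$ such that:
\begin{enumerate}
\item Assumption~\ref{A} holds and $\|e_1-e_0\|\le\Delta/\eta$.
\item Every randomized algorithm that uses at most $M^2\kappa^2/C$ evaluations
returns an $(\ep,\eta)$-critical point with $f\ge\alpha$ with probability at
most $1/10$.
\end{enumerate}
\end{theo}

The task in (2) is easier than the one solved in Theorem~\ref{T-up}, since the
level only has to reach $\alpha$. The logarithm in Theorem~\ref{T-up} is $O(M)$
here, so the two bounds match.

The pass will be located at an unknown position $s^*$ of an interval. To learn on
which side of $s^*$ a position lies, one has to descend there through $T\sim M$
levels, and about $T$ such comparisons are necessary. This is arranged in
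Section~\ref{S41}. In Section~\ref{S42} each level is made to cost
$K\sim\kappa^2$ evaluations. Coordinates that are disclosed one after another,
and the truncation of large queries, are used in a similar way by Carmon et al.\
\cite{Car}. The median below is a robust substitute for the maximum in the
classical example of Nemirovski \& Yudin \cite{NY}.

\subsection{Smooth version}\label{S41}

Put $\gamma=2^{-28}$ and $\eta_0=\gamma/20$. Let $T$ be an even integer that
exceeds a sufficiently large absolute constant. With
$\varphi(u)=\sqrt{3/2}\,(1-|u|)_+$ we define unit vectors
$c_l(s)=2^{l/2}\varphi(2^l(\,\cdot-s))\in L^2(\R)$. Then
\[
 \sk{c_l(s)}{c_l(s')}=k\big(2^l(s-s')\big)=:k_l(s-s')\,,
\]
where $k$ is the even $C^2$ function that equals
$1-\frac32u^2+\frac34u^3$ on $[0,1]$, equals $\frac14(2-u)^3$ on $[1,2]$, and
vanishes on $[2,\infty[$. One checks directly that
\begin{equation}\label{kernel}
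 |k'|\le1,\quad |k''|\le3,\quad -k'(u)\ge u\,k(u)\ \ (u\ge0),\quad
 1-\tfrac32u^2\le k(u)\le e^{-u^2/2}.
\end{equation}

Let $\omega=2^{-3T}$, $S=[0,\gamma]\cap\omega\mathbb Z$, and
$d_l(s)=(c_l(s),c_{l+1}(s))\in L^2(\R;\R^2)$. A \emph{cell} of level
$l\in\{0,\dots,2T\}$ is a dyadic interval of length $2^{-l}$. The \emph{cells of
$(l,s)$} are the cell of level $l$ containing $s$ and its two neighbors. They
cover the support of $d_l(s)$, and their points have distance at most
$2^{1-l}$ from $s$. To a cell of level $l$ we attach the span of the restrictions
of all $d_l(s)$, $s\in S$, to that cell. Choosing orthonormal bases, we identify
the orthogonal sum of these spaces with $\R^N$. Each coordinate of $\R^N$ then
belongs to one cell.

Fix $s^*\in[\gamma/4,3\gamma/4]$. The \emph{sign} $\chi(s)$ is $1$ for $s>s^*$
and $-1$ otherwise. A \emph{branch} is a pair
$(\tau,s)\in\{0,\dots,2T\}\times S$ of a depth and a position. It is
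\emph{admissible} if $\tau\le T$ or $|s-s^*|>2^{-T}$. It \emph{meets} the cells
of $(l,s)$ for all $l\le\tau$. We set
\[
 \lambda(\tau,s)=(d_0(s),\dots,d_\tau(s),0,\dots,0)\in\R^N,\qquad
 z(\tau,s)=(\tau-T)_+\,\chi(s)\,.
\]
For a probability measure $\mu$ on the admissible branches let $\lambda(\mu)$ and
$z(\mu)$ be the means. Note that $\|\lambda(\mu)\|^2\le4T+2$. Define
\begin{gather*}
 A_l(s)=\int_{\tau'\ge l-1}k_l(s-s')\,d\mu(\tau',s')\,,\qquad
 B_l(s)=\int_{\tau'\ge l}k_l(s-s')\,d\mu(\tau',s')\,,\\
 E(\mu)=\gamma T+\int\sum_{l=1}^{\tau}\big(1-\gamma-A_l(s)\big)\,d\mu(\tau,s)\,.
\end{gather*}
Thus a branch pays $1-\gamma$ for each level and recovers up to $1$ if the other
branches stay close to it. For $y\in\R^N$ and $t\in\R$ we set
\begin{equation}\label{F0}
 F_0(y,t)=\min_\mu\Big(E(\mu)+\|y-\lambda(\mu)\|^2
 +\gamma\sqrt{1+(t-z(\mu))^2}\Big)\,,\qquad F(y,t)=F_0(\Pi y,t)\,.
\end{equation}
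Here $R_0=3\sqrt T$, $\Pi y=y$ for $\|y\|\le R_0$, and
$\Pi y=\sqrt{2R_0\|y\|-R_0^2}\;y/\|y\|$ otherwise. A \emph{minimizer at $(y,t)$}
is a measure that attains the minimum for $F_0(\Pi y,t)$.

Given a set $\cK$ of cells, we call $(l,s)$ \emph{covered} if one of its cells
belongs to $\cK$.

\begin{prop}[properties of $F$]\label{P-F}
There is an absolute constant $H\ge1$ such that:
\begin{enumerate}
\item $\nabla F$ is Lipschitz continuous of rank $H$. Moreover
$\|\nabla F\|\le13\sqrt T$ and $\sk{\nabla F(y,t)}{(y,t)}\ge-19T$.
\item $F(y,0)\ge0$ for all $y$. We have $F\le-\gamma T+1$ at
$\hat e_0=(\lambda(2T,0),-T)$ and at $\hat e_1=(\lambda(2T,\gamma),T)$. The
segment $[\hat e_0,\hat e_1]$ has length at most $3T$, and $F\le9T$ on it.
\item If $\|\nabla F(y,t)\|\le\eta_0$ and $F(y,t)>-\gamma T+1$, then the support
of every minimizer at $(y,t)$ contains a branch with $\tau\ge T$ and
$|s-s^*|\le2^{1-T}$.
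\item Let $\cK$ contain all cells of level at most $T/2$, let $y$ vanish outside
$\cK$, and let $\mu$ be a minimizer at $(y,t)$. If a branch $(\tau,s)$ in its
support is not covered, then $(\tau-1,s)$ is covered and
$|s-\bar s|<2^{1-\tau}$ for every median $\bar s$ of the position under $\mu$.
Furthermore, $\nabla_yF(y,t)$ vanishes on every cell outside $\cK$ that is not
met by a branch in the support.
\end{enumerate}
\end{prop}

\subsection{Nonsmooth version}\label{S42}

Let $K$ be a multiple of $4$ with $T\le K\le T^2$. The parameters $R$ (large),
$\varrho$ (small) and $J$ (large) will be chosen in this order, and
$\delta:=\varrho/(4K)$. A point $x\in\R^n$, $n=NKJ+1$, has the coordinates $t$ and
$x_{v,i,j}$ with $v\le N$, $i\le K$, $j\le J$. For each $(v,i)$ we fix a
\emph{key} $\pi(v,i)\in\{1,\dots,J\}$ and put
\[
 X_{v,i}=\sqrt K\,x_{v,i,\pi(v,i)}+i\delta\,.
\]
Let $h_v$ be the unit vector with entries $K^{-1/2}$ at the places
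$(v,i,\pi(v,i))$, $i\le K$. Arrange $X_{v,1},\dots,X_{v,K}$ in increasing order.
Let $m_v$ be the value of rank $K/2$, and let $\xi_v$ be the mean of the values
of rank $K/4+1,\dots,3K/4$. As functions of $x$, $m_v$ is Lipschitz continuous of
rank $\sqrt K$ and $\xi_v$ of rank $\sqrt2$. Both grow at unit speed in direction
$h_v$. We define
\begin{gather*}
 y_v(x)=\xi_v-\cl_{2\varrho}(\xi_v)\,,\qquad
 r_v(x)=\cl_{2\varrho}(\xi_v)+\cl_{(\varrho-|\xi_v|/2)_+}(m_v-\xi_v)\,,\\
 n_v(y,t)=\frac{\partial_vF(y,t)-\cl_\varrho(\partial_vF(y,t))}
 {\max\{1,\|\nabla F(y,t)\|\}}\,,
\end{gather*}
and finally
\[
 \tilde f(x)=F(y(x),t)+\sum_{v=1}^Nn_v(y(x),t)\,r_v(x)\,,\qquad
 f(x)=\tilde f(P_{2R}x)+\frac{\eta_0}5\,(\|x\|-R)_+\,.
\]
If $\xi_v$ and $m_v$ are close to $0$, then $y_v=0$ and $r_v=m_v$. In that case
$f$ still has a slope along $h_v$, but its gradient shows only one of the $K$
entries of $h_v$.

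Let $e_0,e_1$ be the images of $\hat e_0,\hat e_1$ under the isometry
$(y,t)\mapsto(\sum_vy_vh_v,t)$. Put $\ep_0=\eta_0/(80H)$ and $\eta_1=\eta_0/10$.

\begin{prop}[properties of $f$]\label{P-f}
There are $R$ and $\varrho$, depending only on $T$ and $K$, such that:
\begin{enumerate}
\item $f$ is Lipschitz continuous of rank $21\sqrt K$.
\item $f\ge-1$ on $\{t=0\}$, $f(e_0),f(e_1)\le-\gamma T/2$, and $f\le10T$ on
$[e_0,e_1]$.
\item Every $(\ep_0,\eta_1)$-critical point $x$ with $f(x)\ge-\gamma T/2$
satisfies $\|x\|<2R$, $\|\nabla F(y(x),t)\|\le\eta_0$ and
$F(y(x),t)>-\gamma T+1$.
\end{enumerate}
\end{prop}

\begin{prop}[cost of the search]\label{P-search}
Let $s^*$ and all keys be independent and uniformly distributed, and let $J$ be
sufficiently large. A randomized algorithm that knows $e_0,e_1$ and uses at most
$KT^2/50-1$ evaluations returns an $(\ep_0,\eta_1)$-critical point with
$f\ge-\gamma T/2$ with probability at most $1/10$.
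\end{prop}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{P-F}]
(1) Write $(p_l,q_l)$ for the component of $\lambda=\lambda(\mu)$ on level $l$.
Then $A_l(s)=\sk{q_{l-1}}{c_l(s)}$ and $B_l(s)=\sk{p_l}{c_l(s)}$. Up to terms
affine in $\mu$, we have $E=-\sum_{l=1}^{2T}\sk{p_l}{q_{l-1}}$. Hence
$E+\frac12\|\lambda\|^2$ is convex in $\mu$. Since
\[
 \|y-\lambda\|^2+\|y\|^2-\tfrac12\|\lambda\|^2=\tfrac12\|\lambda-2y\|^2,
\]
the bracket in \eqref{F0} becomes jointly convex in $(\mu,y,t)$ when $\|y\|^2$ is
added. So $F_0+\|y\|^2+t^2$ is convex. Also $F_0-\|y\|^2-t^2$ is concave, being a
minimum of concave functions. Therefore $F_0$ is differentiable and its gradient
is Lipschitz continuous of rank $2$. For every minimizing $\mu$,
\[
 \nabla_yF_0=2(y-\lambda)\,,\qquad
 \partial_tF_0=\frac{\gamma(t-z)}{\sqrt{1+(t-z)^2}}\,.
\]
The gradient of $\|\Pi y\|^2$ is $2P_{R_0}y$. Hence
\begin{equation}\label{gradF}
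 \nabla_yF=2P_{R_0}y-2D\Pi(y)\lambda\,.
\end{equation}
Here $\|D\Pi\|\le1$, $D\Pi$ is Lipschitz continuous of rank $O(1/R_0)$,
$\|\lambda\|\le R_0-1$, and $\lambda=\Pi y-\frac12\nabla_yF_0(\Pi y,t)$ is
Lipschitz continuous of rank $2$. This gives the first two claims. The third
follows from $\sk{\nabla_yF}y\ge-2R_0^2$ and
$t\,\partial_tF\ge z\,\partial_tF\ge-\gamma T$.

(2) Let $\bar\chi=\int\chi(s)\,d\mu$, let $(\tau,s)$ be admissible, and let
$T<l\le\tau$. If $k_l(s-s')\ne0$, then $|s-s'|<2^{-T}<|s-s^*|$ and so
$\chi(s')=\chi(s)$. Hence $A_l(s)\le\frac12(1+\chi(s)\bar\chi)$ and
\[
 1-\gamma-A_l(s)\ge\tfrac12\big(1-\chi(s)\bar\chi\big)-\gamma
 \ge-\gamma\chi(s)\bar\chi\,.
\]
For $l\le T$ we use $1-\gamma-A_l\ge-\gamma$. Together this gives
$E(\mu)\ge-\gamma\bar\chi\,z(\mu)\ge-\gamma|z(\mu)|$, and thus $F(y,0)\ge0$. A
Dirac measure at a branch of depth $2T$ has $E=-\gamma T$. The remaining claims
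follow by testing \eqref{F0} with the Dirac measures at $(2T,0)$ and
$(2T,\gamma)$, since $\|\lambda(2T,0)-\lambda(2T,\gamma)\|^2\le8T+4$.

For (3) and (4) we need the optimality condition for $\mu$. The derivative of $E$
with respect to the mass at $(\tau,s)$ is
\[
 U(\tau,s)=(1-\gamma)\tau-\sum_{l=1}^\tau A_l(s)-\sum_{l=1}^{\tau+1}B_l(s)\,,
\]
where $B_{2T+1}=0$. Thus every branch in the support of a minimizer minimizes
\begin{equation}\label{V}
 V(\tau,s)=U(\tau,s)-\sk{\nabla_yF_0}{\lambda(\tau,s)}
 -\partial_tF_0\cdot z(\tau,s)
\end{equation}
among all admissible branches. We note that
\begin{equation}\label{step}
 U(\tau,s)-U(\tau-1,s)=1-\gamma-A_\tau(s)-B_{\tau+1}(s)\,,\qquad
 0\le B_{\tau+1}\le B_\tau\le A_\tau\le1\,.
\end{equation}

(3) By \eqref{gradF}, $\|\nabla F\|\le\eta_0$ implies $\|y\|\le R_0$. So
$F=F_0$ and $\nabla F=\nabla F_0$ at this point. Suppose that the support of a
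minimizer $\mu$ contains no branch as asserted. We show that $F\le-\gamma T+1$.

We may change the depth of a branch in the support by one, or move it to an
adjacent position in $S$, without losing admissibility. The first change alters
$\lambda$ by $\sqrt2$ and $z$ by at most $1$. The second leaves $z$ unchanged. By
\eqref{kernel} it alters $\lambda$ by at most $5\cdot2^\tau\omega$, because
$\|d_l(s)-d_l(s')\|^2\le15\cdot4^l|s-s'|^2$. With $\iota:=\gamma/4=5\eta_0$ we
obtain from \eqref{V} and \eqref{step}, for all $(\tau,s)$ in the support,
\begin{align}
 A_\tau(s)+B_{\tau+1}(s)&\ge1-2\gamma&&\text{if }\tau\ge1,\label{short}\\
 A_{\tau+1}(s)&\le1-3\iota&&\text{if }\tau<2T,\label{long}\\
 U(\tau,s\pm\omega)&\ge U(\tau,s)-\iota2^\tau\omega
 &&\text{if }s\pm\omega\in S.\label{side}
\end{align}
Let $\tau_0$ and $\tau_1$ be the smallest and the largest depth in the support.
Since $S\subset[0,\gamma]$, we have $A_1\ge1-6\gamma^2$ on $S$. Hence
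\eqref{long} gives $\tau_0\ge1$.

\emph{Most of the mass lies near a deepest branch.} Let $(\tau_1,s_1)$ be in the
support. Since $B_{\tau_1+1}=0$, \eqref{short} gives
$A_{\tau_1}(s_1)\ge1-2\gamma$. By Markov's inequality the set
\[
 G=\big\{(\tau',s'):\ \tau'\ge\tau_1-1,\ k_{\tau_1}(s_1-s')\ge1-2^{-14}\big\}
\]
has measure at least $1-2^{-13}$. By \eqref{kernel},
$2^{\tau_1}|s'-s_1|\le1/64$ on $G$. Now let $(\tau,s)$ be any branch in the
support. Then $A_\tau(s)\ge\frac12-\gamma$ by \eqref{step} and \eqref{short}. So
$k_\tau(s-s')\ge\frac12-\gamma-2^{-13}$ somewhere on $G$. This function varies by
at most $1/32$ on $G$, and therefore
\begin{equation}\label{quarter}
 k_\tau(s-s')\ge\tfrac14\qquad\text{for all }(\tau',s')\in G\,.
\end{equation}

\emph{All positions are close together.} Let $D$ be the diameter of the set of
positions in the support, and suppose that $D>0$. Take $(\tau,s)$ in the support
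with $s$ maximal. We have $|\partial_s^2U|\le20\cdot4^\tau$ and
$2^\tau\omega\le2^{-T}$. Hence \eqref{side} gives
$\partial_sU(\tau,s)\le2\iota2^\tau$. As $s$ is maximal, all terms $-A_l'(s)$ and
$-B_l'(s)$ of $\partial_sU$ are nonnegative. By \eqref{kernel} and
\eqref{quarter},
\[
 2\iota2^\tau\ge-A_\tau'(s)\ge4^{\tau-1}\int_G(s-s')\,d\mu\,.
\]
Thus $\int_G(s-s')\,d\mu\le8\iota2^{-\tau_0}$. The minimal position satisfies the
corresponding inequality. Adding the two gives $D\,\mu(G)\le16\iota2^{-\tau_0}$,
and so $D\le17\iota2^{-\tau_0}$.

\emph{All branches have full depth.} For $(\tau_0,s)$ in the support we now get
$A_{\tau_0+1}(s)\ge1-\frac32(34\iota)^2>1-3\iota$. By \eqref{long} this forces
$\tau_0=2T$. Consequently
\[
 E(\mu)\le-\gamma T+\tfrac32D^2\sum_{l=1}^{2T}4^l\le-\gamma T+578\,\iota^2 .
\]
The bound on the gradient gives $\|y-\lambda\|\le\eta_0$ and $|t-z|\le1$. Hence
$F\le-\gamma T+1$.

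(4) Let $(l,s)$ not be covered. Then $l>T/2$ and $\sk{\Pi y}{d_l(s)}=0$. Moreover
$\sk\lambda{d_l(s)}=B_l(s)+A_{l+1}(s)$ and $|\partial_tF_0|\le\gamma$. From
\eqref{V} and \eqref{step} we obtain
\[
 V(l,s)-V(l-1,s)\ge1-2\gamma-A_l(s)+A_{l+1}(s)\,.
\]
Let $(\tau,s)$ be in the support and not covered. Its truncations are admissible.
Taking $l=\tau$ gives $A_\tau(s)>\frac12$. So more than half of the mass lies in
$\{|s'-s|<2^{1-\tau}\}$, and this interval contains every median. If
$(\tau-1,s)$ were not covered either, the inequalities for $l=\tau$ and
$l=\tau-1$ would add up to
\[
 V(\tau,s)-V(\tau-2,s)\ge2-4\gamma-A_{\tau-1}(s)>0\,,
\]
which contradicts minimality. The last claim follows from \eqref{gradF}, since
$D\Pi(y)\lambda$ is a linear combination of $\lambda$ and $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P-f}]
Constants in $O(\varrho)$ depend only on $T$ and $K$. We have
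$|r_v|\le2\varrho$ and $\sum_vn_v^2\le1$, and the $n_v$ are Lipschitz continuous.
Hence $\tilde f(x)=F(y(x),t)+O(\varrho)$. Moreover, almost everywhere,
\begin{equation}\label{gradf}
 \nabla\tilde f=\partial_tF\,\nabla t
 +\sum_{|\xi_v|>2\varrho}\partial_vF\,\nabla\xi_v
 +\sum_{|\xi_v|<2\varrho}n_v\nabla r_v+O(\varrho)\,.
\end{equation}
For $|\xi_v|<2\varrho$ the function $r_v$ equals either $m_v$ or
$\xi_v\pm(\varrho-|\xi_v|/2)$. In the first case $|m_v|\le3\varrho$. In both
cases $\|\nabla r_v\|\le\sqrt K$ and $\sk{\nabla r_v}{h_v}\in[\frac12,\frac32]$.

(1) The terms of the sums in \eqref{gradf} are mutually orthogonal. Hence
$\|\nabla\tilde f\|\le13\sqrt{2T}+\sqrt K+O(\varrho)$, and we use $T\le K$.

(2) We take $R\ge3T$, so that $f=\tilde f$ on $[e_0,e_1]$. At the image of a
point $(\hat y,t)\in[\hat e_0,\hat e_1]$ we have $y(x)=\hat y+O(\varrho)$. The
projection $P_{2R}$ preserves $\{t=0\}$. So the claims follow from
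Proposition~\ref{P-F}\,(2).

(3) First let $\|x\|>R+2\ep_0$. Apart from the shifts $i\delta\le\varrho/4$, the
functions $\xi_v$ and $m_v$ are piecewise linear and positively homogeneous. So at
almost every $x'$,
\[
 \sk{\nabla\xi_v}{x'}=y_v+O(\varrho)\,,\qquad\sk{\nabla r_v}{x'}=O(\varrho)\,.
\]
By \eqref{gradf} and Proposition~\ref{P-F}\,(1),
$\sk{\nabla\tilde f(x')}{x'}\ge-19T-O(\varrho)(1+\|x'\|)$. Outside $B_{2R}(0)$
the function $\tilde f\circ P_{2R}$ is constant along rays. For almost all
$x'\in B_{2\ep_0}(x)$ we therefore have
\[
 \Big\langle\nabla f(x'),\frac x{\|x\|}\Big\rangle
 \ge\frac{\eta_0}5-\frac{19T}R-O(\varrho)-21\sqrt K\,\frac{4\ep_0}R\,.
\]
This exceeds $\eta_1$ for $R$ large and $\varrho$ small. By (G2), $x$ is not
$(\ep_0,\eta_1)$-critical.

Now let $\|x\|\le R+2\ep_0$, and suppose that $g=\nabla F(y(x),t)$ has norm
greater than $\eta_0$. Let $d$ be the unit vector $(\sum_vg_vh_v,g_t)/\|g\|$. For
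$x'\in B_{2\ep_0}(x)$ the corresponding gradient $g'$ satisfies
$\|g'-g\|\le3H\ep_0\le\eta_0/20$. By \eqref{gradf}, for almost all such $x'$,
\[
 \sk{\nabla\tilde f(x')}d=\frac1{\|g\|}\sum_\nu w_\nu g'_\nu g_\nu+O(\varrho)
 \qquad\text{with}\quad\frac1{2\max\{1,\|g'\|\}}\le w_\nu\le\frac32\,,
\]
where $\nu$ runs through $1,\dots,N$ and $t$. The right hand side is at least
\[
 \frac{\|g\|}{2\max\{1,\|g'\|\}}-\frac32\|g'-g\|-O(\varrho)
 \ge\frac{\eta_0}2-\frac{3\eta_0}{40}-O(\varrho)\ge\frac{2\eta_0}5\,.
\]
Thus $\sk{\nabla f(x')}d\ge\eta_0/5>\eta_1$, and again $x$ is not
$(\ep_0,\eta_1)$-critical.

So a critical point satisfies $\|x\|\le R+2\ep_0$ and $\|g\|\le\eta_0$. There
$f(x)\le F(y(x),t)+1$, which gives the last claim because $T$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P-search}]
We fix the random choices of the algorithm and count its output as a last query.
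Then there are at most $Q=\lfloor KT^2/50\rfloor$ queries. The germ of $f$ at a
query $x$ is determined by the germ of $\tilde f$ at $P_{2R}x$, so we may assume
that $\|x\|\le2R$ and answer with the latter.

\medskip
(i) \emph{Disclosure of keys.} We maintain a set of disclosed keys and a set
$\cK$ of \emph{known} cells. All keys of coordinates in known cells are
disclosed. At the start $\cK$ consists of the cells of level at most $T/2$ and the
cells met by $(2T,0)$ or $(2T,\gamma)$. The corresponding keys determine $e_0$
and $e_1$. The procedure below ensures that, before each query, fewer than $K/4$
keys are disclosed for each coordinate $v$ outside $\cK$.

A query is \emph{lucky} if $|X_{v,i}-i\delta|\ge\delta/2$ for some undisclosed key
$\pi(v,i)$. We stop the process at the first lucky query. Consider a query that
is not lucky, and a coordinate $v$ outside $\cK$. The undisclosed values
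$X_{v,i}$ lie in the disjoint intervals $]i\delta-\delta/2,i\delta+\delta/2[$,
which are contained in $]0,\varrho/3[$. More than $3K/4$ values are undisclosed.
Hence $\xi_v,m_v\in\,]0,\varrho/3[$, and near $x$ we have $y_v=0$ and $r_v=m_v$.

So $y(\cdot)$ vanishes outside $\cK$ near $x$, and it is determined there by
disclosed keys. Choose a minimizer $\mu$ at $(y(x),t)$ by a fixed rule. A cell
outside $\cK$ is \emph{active} if it is met by a branch in the support of $\mu$.
If $v$ lies in a cell that is neither known nor active, then $\partial_vF=0$ at
$(y(x),t)$ by Proposition~\ref{P-F}\,(4). Hence $n_v=0$ near that point.

Let $v$ lie in an active cell. The disclosed keys determine how many values lie
below each point $i\delta\pm\delta/2$. So they determine the index $i$ with
$m_v\in[i\delta-\delta/2,i\delta+\delta/2[$. We disclose $\pi(v,i)$ if it is not
yet disclosed. Every remaining undisclosed value lies strictly on a known side of
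$m_v$. Thus the germ of $m_v$ is now determined. When a cell has been active in
$K/4$ queries, we add it to $\cK$ and disclose all its keys.

We conclude that the answer, and the keys to be disclosed, are determined by
$s^*$ and the keys disclosed up to and including this query. Moreover, call
$(\tau,s)$ a \emph{candidate} if $(\tau,s)$ or $(\tau-1,s)$ is covered. By
Proposition~\ref{P-F}\,(4), for $y$ vanishing outside $\cK$ the minimum in
\eqref{F0} is attained only by measures on candidates. Therefore $s^*$ enters
only through the signs and the admissibility of candidates of depth greater than
$T$.

A query has at most $Z=16KR^2/\delta^2$ entries with
$\sqrt K|x_{v,i,j}|\ge\delta/2$. Given $s^*$, the disclosed keys and the absence
of earlier lucky queries, each undisclosed key is uniform on a set of at least
$J-QZ$ values. So a lucky query occurs with probability at most $QZ/(J-QZ)$. This
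is less than $1/20$ for large $J$.

\medskip
(ii) \emph{The price of depth.} Put $u=2^{-T/2}$. At the start we place $KT$
\emph{marks} at each of the points $0$ and $\gamma$. For each query we add one
mark at the smallest median of the position under $\mu$. We claim:
\begin{equation}\label{marks}
 \parbox{0.85\textwidth}{After $q$ queries, each point of a known cell of level
 $l>T/2$ has at least $(l-T/2)K/4$ marks within distance $(4q+2)u$.}
\end{equation}
This holds for $q=0$, and we argue by induction. Let a cell $I$ of level $l$ be
active in query $p$. Then $I$ is a cell of $(l,s)$ for some branch $(\tau,s)$ in
the support with $\tau\ge l>T/2$. There are two cases.
\begin{enumerate}
\item[(a)] Some $(l',s)$ with $l'\ge l$ is covered. Then the points of $I$ are
within $4\cdot2^{-l}\le2u$ of a known cell of level $l'$. So the conclusion of
\eqref{marks} holds for $I$ from query $p$ on.
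\item[(b)] Otherwise Proposition~\ref{P-F}\,(4) shows that $\tau=l$, that
$(l-1,s)$ is covered, and that the mark of query $p$ is within $2u$ of each point
of $I$. The points of $I$ are within $6\cdot2^{-l}\le3u$ of a known cell of level
$l-1$. So each has at least $(l-1-T/2)K/4$ marks from before query $p$ within
distance $(4p+2)u$.
\end{enumerate}
When $I$ becomes known, it has been active $K/4$ times. If case (a) occurred, we
are done. Otherwise the $K/4$ marks of these queries are added to the earlier
marks found at the first of them. This proves \eqref{marks}.

\medskip
(iii) \emph{Few comparisons with $s^*$.} Put $w=(4Q+3)u$. Since $K\le T^2$, we
have $2^{1-T}\le w\le T^42^{-T/2}$. By \eqref{marks}, the position of a candidate
of depth at least $T$ has at least $(T/2-1)K/4\ge KT/10$ marks within distance
$w$. Before each query we go through these positions in increasing order. A
position becomes a \emph{probe} if its distance from all earlier probes exceeds
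$2w$. Different probes have disjoint sets of marks, so their number is at most
\[
 \frac{Q+2KT}{KT/10}\le\frac T5+20\le\frac T4\,.
\]

Now fix the keys as well. Suppose that all probes so far have distance greater
than $3w$ from $s^*$. Then every candidate of depth at least $T$ has distance
greater than $w$ from $s^*$. It is admissible and has the sign of any probe within
$2w$ of it. By (i), the process up to the next probe depends on $s^*$ only through
the signs of the earlier probes. Hence the first probe within $3w$ of $s^*$, if
there is one, belongs to a set of at most $2^{T/4+1}$ points that does not depend
on $s^*$. The probability of this event is at most
\[
 2^{T/4+1}\,\frac{6w}{\gamma/2}\le\frac{24}\gamma\,T^42^{-T/4}<\frac1{20}\,.
\]

Suppose that the output is a critical point as required and that no query is
lucky. By Proposition~\ref{P-f}\,(3) and Proposition~\ref{P-F}\,(3),\,(4), some
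candidate has depth at least $T$ and distance at most $2^{1-T}\le w$ from $s^*$.
So some probe is within $3w$ of $s^*$. The probability of success is therefore at
most $1/20+1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-low}]
Let $c=\min\{(\eta_1/42)^2,\ep_0\eta_1/11\}$. Let $T$ be the largest even integer
not exceeding $cM$, and let $K$ be the largest multiple of $4$ not exceeding
$(\eta_1\kappa/21)^2$. From $C\kappa\le M\le\kappa^2$ we get $\kappa\ge C$ and
$M\ge C^2$. So for large $C$ the number $T$ is large, and
\[
 T\le c\kappa^2\le K\le\kappa^2\le(M/C)^2\le T^2 .
\]
With $\Lambda=\ep\eta/(\ep_0\eta_1)$ consider the function
$x\mapsto\Lambda f(\ep_0x/\ep)$, the points $\ep e_i/\ep_0$, and
\[
 \Omega=\{t<0\}\,,\qquad\alpha=-\Lambda\gamma T/2\,,\qquad\beta=-\Lambda\,.
\]
The $(\ep,\eta)$-critical points of this function correspond to the
$(\ep_0,\eta_1)$-critical points of $f$. By Proposition~\ref{P-f} it has rank
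$21\sqrt K\eta/\eta_1\le L$. On the initial segment it is at most
$\alpha+11\Lambda T\le\alpha+\Delta$. That segment has length at most
$3T\ep/\ep_0\le\Delta/\eta$. For large $C$,
\[
 \beta-\alpha=\Lambda(\gamma T/2-1)\ge\frac\Delta C
 \ge\frac{\Delta\kappa}M=\ep L\,.
\]
This proves (1). Finally $KT^2/50-1\ge M^2\kappa^2/C$ for large $C$, so (2)
follows from Proposition~\ref{P-search}.
\end{proof}

\subsection{Summary}

The mountain pass theorem for Lipschitz functions has an algorithmic counterpart
whose cost does not depend on the dimension. For
$\Delta\eta/L^2\le\ep\le\Delta/(CL)$ the optimal number of evaluations is of order
\[
 \frac{\Delta^2L^2}{\ep^2\eta^4}\,.
\]
Compared with descent, the number $\Delta/(\ep\eta)$ of steps is squared, but the
cost $L^2/\eta^2$ of finding a direction is paid only once. For radii below
$\Delta\eta/L^2$ the upper bound remains valid, but we have not shown that it is
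sharp. We have also not determined the optimal cost in the deterministic setting
of Corollary~\ref{C-det}.

\end{document}
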